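\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\bP}{\boldsymbol{\Pi}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Minimizing sums of two or three Kronecker products: Hardness, relaxation, and inapproximability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the smallest eigenvalue $\lambda$ of a sum of $R$ Kronecker products, each formed from $N$ positive definite matrices with rational entries written in binary. When the factors are diagonal, $\lambda$ is the smallest entry of a positive tensor of rank at most $R$. That problem is NP-hard already for $R=2$, but it lies in NP, has a tight relaxation over product vectors, and has a fully polynomial approximation scheme for each fixed $R$. We show how these properties change for non-diagonal factors. For two terms with $2\times2$ factors, comparing $\lambda$ with a given rational number is PSPACE-complete. For two terms with factors of bounded size, inverse-polynomial accuracy is QMA-hard. A coarse form of tightness survives for two terms: if $\ell$ is the input length, some tensor train of polynomial size has Rayleigh quotient within a factor $\ell^{O(\log N)}$ of $\lambda$, so approximation at that scale is in NP. A third term destroys this property. For three terms with ill-conditioned factors of bounded size, and every fixed $\varepsilon\in(0,1)$, it is PSPACE-complete to tell $\lambda\le3$ from $\lambda\ge2^{\ell^{1-\varepsilon}}$.
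\end{abstract}

\section{Introduction}

A short sum of Kronecker products is among the simplest ways to store a matrix of exponential size. Such sums represent operators in high-dimensional numerical analysis \cite{BM}, covariances of multiway data \cite{SH}, and Hamiltonians of many-body systems. In these settings the smallest eigenvalue measures stability, least variance, or ground-state energy. One hopes that a small number of terms will make it accessible.

Sidiropoulos, Karakasis and Konar \cite{SKK} examined this hope for tensor entries, which is the case of diagonal factors. They showed that minimizing a tensor given by its canonical polyadic decomposition (CPD) is easy at rank one and NP-hard at rank two, even with positive factors and modes of size two. They also proved that a continuous relaxation over product distributions is tight, and they asked which problems a low-rank model can express. Here we take up hardness, tightness, and expressive power for positive definite matrix factors. All three answers change, and a difference appears between two terms and three that has no counterpart for positive tensors.

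\subsection{Prior work}

Treating tensor entries as eigenvalues is the basis of the power-type methods in \cite{Espig,GJL}. The hardness proof in \cite{SKK} uses a sum of two opposite exponentials to enforce a linear equation. For rational input, NP-hardness also follows from the product partition problem \cite{Ng}. This hardness is mild, since standard rounding \cite{PY} gives a fully polynomial approximation scheme (FPTAS) for positive factors and fixed rank. For non-diagonal factors, iterative methods with rank truncation are in common use \cite{BM}, and low-rank approximability is known for special operators such as inverses of Kronecker sums \cite{Gra}.

The closest hardness results concern local Hamiltonians. Their ground-state energy is QMA-complete at inverse-polynomial accuracy \cite{KKR,PM}, where QMA is the quantum analogue of NP, and PSPACE-complete at inverse-exponential accuracy \cite{FL}. Those matrices are given as sums of polynomially many Kronecker products. We know of no published result that gives either kind of hardness for the smallest eigenvalue of a sum of boundedly many.

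Our proofs borrow several ideas. The two-term reductions combine the pair of exponentials from \cite{SKK} with perturbative gadgets \cite{KKR,BH}. Cardinal \emph{et al.} \cite{Card} showed that moves of three items between subset-sum solutions can encode PSPACE; we need a different encoding, in which vertex degrees are linear functions. The relaxation bound rests on the observation of Harrow and Montanaro \cite[Lemma 7]{HM} that conditioning on a separable operator creates no entanglement. In the three-term reduction, locally checkable configurations are in the style of \cite{AGIK}, and product constraints are related to the two-basis constraints of \cite{MN}. A few product operators were used to certify large entangled states, by a different method, in \cite{AHL}.

\subsection{Contributions}

All factors below are positive definite and rational, and $\ell$ denotes the input length.
\begin{itemize}
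\item For two terms with $2\times2$ factors, the exact problem is PSPACE-complete (Theorem~\ref{th:exact}). These are the rank and mode sizes of the NP-hard instances in \cite{SKK}.
\item For two terms with factors of size at most $512$, inverse-polynomial accuracy is QMA-hard, so there is no FPTAS unless P${}={}$QMA (Theorem~\ref{th:qma}).
\item For two terms with factors of any size, the product-vector relaxation applied to the \emph{inverse} matrix is tight up to a factor $\ell^{O(\log N)}$. It yields a short tensor-train certificate of the same quality (Theorem~\ref{th:relax}).
\item For three terms with ill-conditioned factors of bounded size, telling $\lambda\le3$ from $\lambda\ge2^{\ell^{1-\varepsilon}}$ is PSPACE-complete (Theorem~\ref{th:three}). There are also three-term instances on which even this accuracy requires vectors of rank $2^{\Omega(N)}$ (Proposition~\ref{pr:rank}).
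\end{itemize}

\section{Preliminaries}

An \emph{$R$-term model} is a matrix
\[
\m H=\sum_{r=1}^R \m A_{1,r}\otimes\m A_{2,r}\otimes\cdots\otimes\m A_{N,r},
\]
where $N\ge2$ and each $\m A_{n,r}$ is a rational symmetric positive definite matrix of size $I_n\times I_n$. The input is the list of factors, in binary. We write $\lambda(\cdot)$ for the smallest eigenvalue and $\|\cdot\|$ for the Euclidean or spectral norm. For $R=1$ we have $\lambda(\m H)=\prod_n\lambda(\m A_{n,1})$.

If all factors are diagonal, the diagonal of $\m H$ is a tensor in CPD form. The Rayleigh quotient of a product $\phi_1\otimes\cdots\otimes\phi_N$ of unit vectors is then the relaxed cost of \cite{SKK}, with $\m p_n(i)=\phi_n(i)^2$. The FPTAS for this case rounds the logarithms of the entries to multiples of $\varepsilon/N$ and tracks the $R$ partial sums by dynamic programming.

A \emph{Kronecker sum} is a sum of symmetric matrices, its \emph{local terms}, each acting on one mode. Its exponential is the Kronecker product of the exponentials of its local terms. A \emph{bit} is a tensor factor $\mathbb R^2$ with basis indexed by $0,1$. The name of a bit also denotes $\mathrm{diag}(0,1)$ acting on it, and a mode may contain several bits. We put
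\[
\m X=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad
\m Z=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad
\Phi=\frac{\m e_0\otimes\m e_0+\m e_1\otimes\m e_1}{\sqrt2}.
\]

Deciding whether $\lambda(\m H)\le\theta$ is in PSPACE. Indeed, each entry of $\m H-\theta\m I$ is computable in polynomial time, and it suffices to test the signs of the leading principal minors. Integer determinants can be computed in space polylogarithmic in the size of the matrix description \cite{BCP}.

Both PSPACE reductions start from the following problem. A \emph{machine} has $m$ tape cells, an alphabet $\Sigma$, a state set $\mathcal S$, and for each cell $j$ a partial transition function
\[
T_j:\mathcal S\times\Sigma\to\mathcal S\times\Sigma\times\{-1,+1\}
\]
that keeps the head on the tape. It halts where $T_j$ is undefined. Call it \emph{immortal} if some configuration starts an infinite run.

\begin{lemma}\label{le:machine}
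For some fixed $\Sigma$ and $\mathcal S$, deciding immortality is PSPACE-hard.
\end{lemma}

\begin{proof}
Fix a one-tape Turing machine $\mathcal M$ for a PSPACE-complete language. Given an input, choose a polynomially large $m$ such that $\mathcal M$ uses fewer than $m$ cells and fewer than $2^m-1$ steps. Our machine works in rounds, each a sweep to cell $m$ and back. During the outward sweep it increments an $m$-bit counter on one track. In each round it also advances a configuration of $\mathcal M$ on a second track by one step. Final configurations are left unchanged, and ill-formed contents of this track are treated arbitrarily.

When the counter overflows, the machine halts unless it has seen the accepting state of $\mathcal M$ during that sweep. If it has, the return sweep writes a zero counter and the initial configuration of $\mathcal M$, which is stored in the functions $T_j$.

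Every infinite run contains an overflow followed by a complete reset, and it survives the next overflow only if $\mathcal M$ accepts. Conversely, if $\mathcal M$ accepts, the run that follows a reset is infinite.
\end{proof}

For a graph with some vertices marked, and a real function $\xi$ on the vertices, define
\[
\mathcal E(\xi)=\sum_{\{x,y\}\text{ edge}}(\xi(x)-\xi(y))^2+\sum_{x\text{ marked}}\xi(x)^2 .
\]

\begin{lemma}\label{le:graph}
Let the graph have at most $U$ vertices. If some component has no marked vertex, then $\mathcal E(\xi)=0$ for some $\xi\ne0$. Otherwise $\mathcal E(\xi)\ge U^{-2}\|\xi\|^2$ for all $\xi$.
\end{lemma}

\begin{proof}
In the first case take the indicator of that component. In the second, the Cauchy--Schwarz inequality along a shortest path from $x$ to a marked vertex gives $\xi(x)^2\le U\mathcal E(\xi)$. Now sum over $x$.
\end{proof}

We will also use an elementary fact. In a finite directed graph with out-degrees at most one, a weakly connected component has no sink if and only if it contains a directed cycle.

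\section{Theory}

This section concerns two terms. For a Kronecker sum $\m L$ and small $\delta$, the matrix $e^{\delta\m L}+e^{-\delta\m L}$ is close to $2\m I+\delta^2\m L^2$, so its low eigenvectors lie in $\ker\m L$. A small off-diagonal change in one exponent makes these vectors interact. Two lemmas make this precise.

\begin{lemma}\label{le:exp}
Let $\m L,\m V$ be Kronecker sums with rational local terms whose norms add up to at most an integer $\beta\ge1$. Let $\epsilon\in(0,1)$ be rational and $\delta=c\epsilon/\beta^3$, with $c>0$ a small absolute rational constant. One can compute in polynomial time a two-term model $\m H$ with the same mode sizes, and with both terms of norm at most $2$, such that
\[
|\lambda(\m H)-2-\delta^2\lambda(\m L^2+\m V)|\le\delta^2\epsilon .
\]
\end{lemma}

\begin{proof}
Taylor expansion gives
\[
e^{\delta\m L}+e^{-\delta\m L+\delta^2\m V}=2\m I+\delta^2(\m L^2+\m V)+O(\delta^3\beta^3).
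\]
Both summands are Kronecker products of factors close to the identity. Replace each factor by a rational symmetric matrix within distance $c\delta^2\epsilon/N$. The factors remain positive definite, and the total error is $O(c\delta^2\epsilon)$.
\end{proof}

\begin{lemma}\label{le:pert}
Let $\m L$ be symmetric with integer eigenvalues and nonzero kernel. Let $\bP$ be the orthogonal projector onto $\ker\m L$, and $\m G$ the pseudo-inverse of $\m L^2$. Let $\m V$ be symmetric with $\|\m V\|\le\mu$, and regard
\[
\m F=\bP(\m V-\m{VGV}+\m{VGVGV})\bP
\]
as an operator on $\ker\m L$. There are absolute constants $C,\mu_0>0$ such that, for $0<\mu\le\mu_0$,
\[
|\lambda(\m L^2+\m V)-\lambda(\m F)|\le\rho:=C\mu^2(\mu^2+\|\m F\|).
\]
\end{lemma}

\begin{proof}
Take $\mu\le1/12$, so that $\|\m F\|\le2\mu$, and consider $|z|\le2\|\m F\|+\mu^2\le5\mu$. The block of $\m L^2+\m V-z\m I$ on $(\ker\m L)^\perp$ is at least $\frac12\m I$. By the Neumann series, its inverse is $\m G-\m{GVG}+O(\mu^2+|z|)$. The Schur complement on $\ker\m L$ therefore differs from $\m F-z\m I$ by at most $C'\mu^2(\mu^2+\|\m F\|)$, with $C'$ absolute.

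Fix $C>C'$ and require $C\mu_0^2\le1$. Then $z=\lambda(\m F)\pm\rho$ is in the range considered. The Schur complement is positive definite at the lower value and has a negative eigenvalue at the upper value. The same holds for $\m L^2+\m V-z\m I$.
\end{proof}

We first treat the mode sizes used in \cite{SKK}.

\begin{theorem}\label{th:exact}
Given a two-term model with $2\times2$ factors and a rational number $\theta$, it is PSPACE-complete to decide whether $\lambda(\m H)\le\theta$.
\end{theorem}

\begin{proof}
Membership was shown above. For hardness, take a machine as in Lemma~\ref{le:machine}.

\emph{Step 1: an induced subgraph of the cube.} Give cell $j$ two bits $u_{j,a},v_{j,a}$ for each $a\in\Sigma$. The cell is \emph{closed with symbol $a$} if exactly $u_{j,a}$ and $v_{j,a}$ are set, \emph{open with symbol $a$} if exactly $u_{j,a}$ is set, and \emph{empty} if no bit is set. The tape has \emph{status} ``closed'' if all cells are closed. It has status $(j,a)$ or $(j,\emptyset)$ if cell $j$ is open with symbol $a$ or empty, respectively, and all other cells are closed. A status does not record the symbols in closed cells.

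Next introduce control bits. For each pair $q=(j,s)$ of a cell and a state there is a bit $\mathrm{rd}(q)$. Whenever $T_j(s,a)=(s',b,d)$ is defined, there are bits $\mathrm{md}(q,a)$ and $\mathrm{wr}(q,a)$, and we put $q'=(j+d,s')$. Let $M$ be the total number of bits. Let $S\subset\{0,1\}^M$ consist of the strings in the following table, where $*$ ranges over $\Sigma$.
\begin{center}
\begin{tabular}{l|l}
control bits that are set & allowed status\\ \hline
$\mathrm{rd}(q)$ & closed or $(j,*)$\\
$\mathrm{md}(q,a)$ & $(j,\emptyset)$ or $(j,*)$\\
$\mathrm{wr}(q,a)$ & closed or $(j,*)$\\
$\mathrm{rd}(q),\ \mathrm{md}(q,a)$ & $(j,a)$\\
$\mathrm{md}(q,a),\ \mathrm{wr}(q,a)$ & $(j,b)$\\
$\mathrm{wr}(q,a),\ \mathrm{rd}(q')$ & closed
\end{tabular}
\end{center}
Join strings of $S$ at Hamming distance one. Mark those with control $\mathrm{rd}(q)$ and status $(j,a)$ for which $T_j(s,a)$ is undefined.

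The strings with a single control bit split into connected pieces. For $\mathrm{rd}(q)$ and $\mathrm{wr}(q,a)$ there is one piece, an edge, for each tape content. For $\mathrm{md}(q,a)$ there is one piece, a star, for each content of the cells other than $j$. Every string with two control bits has degree two and links two pieces. Direct each link in the order shown in the table.

A piece containing a marked string has no outgoing link, and every other piece has exactly one. Three consecutive links starting from an $\mathrm{rd}$ piece perform one step of the machine. Hence a component without marks exists exactly when the machine is immortal. If $\m K$ is the matrix of the form $\mathcal E$, Lemma~\ref{le:graph} gives $\lambda(\m K)=0$ in that case and $\lambda(\m K)\ge4^{-M}$ otherwise.

Partition $S$ into \emph{classes} according to control and status. There are polynomially many classes. The degree is constant on each class, because the only flip that depends on a closed symbol is the one opening cell $j$, and that flip is allowed for every symbol or for none. Marks are also constant on classes. Thus the diagonal of $\m K$ has a known value $h_k$ on class $k$.

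\emph{Step 2: one linear equation.} Consider the linear map whose outputs are the control bits, the differences $u_{j,a}-v_{j,a}$, and the sums $\sum_av_{j,a}$. Each class is exactly one fiber of this map on $\{0,1\}^M$. No signed sum of one, two or three distinct columns of the map vanishes. Indeed, a vanishing sum must involve some $v_{j,a}$, hence a second $v_{j,a'}$, and hence $u_{j,a}$ and $u_{j,a'}$.

Combine the outputs as digits in base $|\Sigma|+4$. This gives integers $w_1,\dots,w_M$ and distinct integers $\omega_k$, all with polynomially many bits, such that class $k$ is $\{x:\sum_iw_ix_i=\omega_k\}$. Moreover, no signed sum of one, two or three of the $w_i$ with distinct indices vanishes.

Put $w_*=\sum_i|w_i|+\sum_k|\omega_k|$. Add a bit $z_k$ for each class, make every bit a mode, and for an integer $W>w_*$ set
\[
\m L=\sum_iw_ix_i+\sum_k(W-\omega_k)z_k-W\m I .
\]
A string lies in $\ker\m L$ exactly when a single $z_k$ is set and $x$ is in class $k$. So $\ker\m L$ is identified with $\mathbb R^S$. Distinct kernel strings with the same $z$ differ in at least four bits. Those with different $z$ differ in two $z$-bits and at least one $x$-bit. Consequently, distinct kernel strings are at distance at least three, with equality exactly on the edges of $S$.

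\emph{Step 3: the perturbation.} Let $c_n\ne0$ be the coefficient of the $n$-th bit in $\m L$, and let $\m X_n$ flip that bit. Define
\begin{gather*}
\m V_1=-\sum_nc_n^2\m X_n,\quad \sigma=\sum_nc_n^2,\quad \m V_0=4W^2\sum_kh_kz_k,\\
\m V=\gamma\m V_1+\gamma^2\sigma\m I+\gamma^3\m V_0 .
\end{gather*}
Use the notation of Lemma~\ref{le:pert}. Flipping bit $n$ of a kernel string gives $\m L^2=c_n^2$. The distance property therefore implies $\bP\m V_1\bP=0$ and $\bP\m V_1\m G\m V_1\bP=\sigma\bP$.

For the same reason, $\bP\m V_1\m G\m V_1\m G\m V_1\bP$ is supported on the edges of $S$. Suppose an edge flips bits $n_1,n_2,n_3$. Flipping them in this order contributes
\[
-\frac{c_{n_1}^2c_{n_2}^2c_{n_3}^2}{c_{n_1}^2c_{n_3}^2}=-c_{n_2}^2 .
\]
Two of the three bits are $z$-bits, so the six orders add up to
\[
-2(c_{n_1}^2+c_{n_2}^2+c_{n_3}^2)=-4W^2\big(1+O(w_*/W)\big).
\]
Let $B=\sigma+\|\m V_0\|$ and $\tau=4W^2\gamma^3$. Since $\m V_0$ commutes with $\bP$, for small $\gamma B$ we obtain
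\[
\m F=\tau\m K+O(\tau Mw_*/W+\gamma^4B^3),\qquad \|\m F\|=O(\gamma^3B^3).
\]
Lemma~\ref{le:pert}, with $\mu=2\gamma B$, now gives
\[
|\lambda(\m L^2+\m V)-\tau\lambda(\m K)|\le\tau\cdot O(Mw_*/W+\gamma B^4).
\]
Choose $W$ and then $\gamma$, each with polynomially many bits, so that the right side is at most $\epsilon=\tau4^{-M}/8$. Apply Lemma~\ref{le:exp} with this $\epsilon$. The machine is immortal if and only if $\lambda(\m H)\le2+\delta^2\tau4^{-M}/2$.
\end{proof}

The gap in this reduction is exponentially small, so it leaves open whether the FPTAS extends to non-diagonal factors. The next result addresses this.

\begin{theorem}\label{th:qma}
There is a polynomial $p$ for which the following problem is QMA-complete. Given $\theta$ and a two-term model with all $I_n\le512$ and both terms of norm at most $2$, distinguish $\lambda(\m H)\le\theta$ from $\lambda(\m H)\ge\theta+1/p(N)$.
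\end{theorem}

\begin{proof}
A verifier picks one of the two terms at random and measures each mode in the eigenbasis of its factor. It rejects with probability equal to half the product of the observed eigenvalues. The rejection probability is a quarter of the Rayleigh quotient of the witness, which proves membership.

For hardness we use \cite[Theorem 3]{PM}. It implies that estimating $\lambda(\m K)$ to inverse-polynomial additive accuracy is QMA-complete for
\[
\m K=\sum_{\{i,j\}}\alpha_{ij}(\m X_i\m X_j+\m Z_i\m Z_j),
\]
where the sum is over the edges of a square lattice with one bit per site, and the real weights are polynomially bounded. We may round the weights to rationals. We have
\[
\alpha\m X_i\m X_j=|\alpha|(\m I+\m X_j)-\alpha\m X_i-(|\alpha|\m I-\alpha\m X_i)(\m I+\m X_j),
\]
and likewise for $\m Z$. Hence $\m K=\m K_0-2\sum_{e=1}^E\m A_e\m B_e$, where $\m K_0$ is a Kronecker sum and $\m A_e,\m B_e\succeq0$ act on two different sites. Each site occurs in at most eight of these products.

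For each $e$, attach a bit $s_e$ to the site of $\m A_e$ and a bit $t_e$ to the site of $\m B_e$. A site with its attached bits is one mode, of size at most $2^9$. Let $\m R=\m e_1\m e_0^T$, and put
\begin{gather*}
\m L=\sum_ee\,(s_e-t_e),\qquad \m J_e=\m A_e\m R_{s_e}+\m B_e\m R_{t_e}^T,\\
\m V_1=\sum_ee\,(\m J_e+\m J_e^T),\quad \m V_0=\m K_0+\sum_e(\m A_e^2+\m B_e^2).
\end{gather*}
The matrices $\m L,\m V_1,\m V_0$ are Kronecker sums. The matrix $\m J_e$ raises the eigenvalue of $\m L$ by $e$, and the numbers $\pm e$ are distinct and nonzero. Therefore $\bP\m V_1\bP=0$ and
\begin{align*}
\bP\m V_1\m G\m V_1\bP&=\sum_e\bP(\m J_e^T\m J_e+\m J_e\m J_e^T)\bP\\
&=\sum_e\bP(\m A_e^2+\m B_e^2+2\m A_e\m B_e\m Y_e)\bP .
\end{align*}
Here $\m Y_e$ exchanges the values $00$ and $11$ of $(s_e,t_e)$ and annihilates the other two. For $\m V=\gamma\m V_1+\gamma^2\m V_0$, it follows that
\[
\m F=\gamma^2\bP\Big(\m K_0-2\sum_e\m A_e\m B_e\m Y_e\Big)\bP+O(\gamma^3\poly(N)).
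\]
Since $\m A_e\m B_e(\m I-\m Y_e)\succeq0$, the matrix in parentheses is at least $\m K\otimes\m I$. The two agree on the vectors $\xi\otimes\Phi^{\otimes E}$, which lie in $\ker\m L$. Its compression to $\ker\m L$ thus has smallest eigenvalue $\lambda(\m K)$. Lemmas~\ref{le:pert} and~\ref{le:exp}, with inverse-polynomial $\gamma$ and $\epsilon$, complete the reduction.
\end{proof}

Both reductions hide their difficulty in the low-order digits of $\lambda(\m H)$. We now show that for two terms the order of magnitude is governed by product vectors. Write $\m H=\m P+\m Q$ for the two Kronecker products, and let $\Delta$ be the natural logarithm of the ratio of the extreme eigenvalues of $\m P^{-1}\m Q$. The eigenvalues of all factors lie between $2^{-\poly(\ell)}$ and $2^{\poly(\ell)}$, so $\Delta\le\poly(\ell)$.

\begin{theorem}\label{th:relax}
Let $\m H$ be a two-term model and put $\kappa=(3\Delta+3)^{\lceil\log_2N\rceil}$. Then
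\begin{equation}\label{eq:relax}
\frac1{\kappa\,\lambda(\m H)}\le\max_\phi\ \phi^T\m H^{-1}\phi\le\frac1{\lambda(\m H)},
\end{equation}
where $\phi$ ranges over unit product vectors. Moreover, some tensor train with ranks at most $N(\Delta+1)+1$ has Rayleigh quotient at most $3\kappa\lambda(\m H)$. For an absolute constant $c$, distinguishing $\lambda(\m H)\le\theta$ from $\lambda(\m H)>\ell^{c\log N}\theta$ is in NP.
\end{theorem}

\begin{proof}
Let $\m P_n,\m Q_n$ be the factors in mode $n$. Choose a basis $\{\m u_{n,i}\}_i$ in which the quadratic form of $\m P_n$ is the identity and that of $\m Q_n$ is $\mathrm{diag}(\exp t_{n,i})$. For a multi-index $x$, put $\m u_x=\bigotimes_n\m u_{n,x_n}$ and $t(x)=\sum_nt_{n,x_n}$. We use the same notation on subsets of the modes. With $f(t)=1/(1+\exp t)$,
\[
\m H^{-1}=\sum_xf(t(x))\,\m u_x\m u_x^T .
\]
The function $f$ is decreasing and satisfies $f(t)\le3f(t+1)$.

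For a partition $\mathcal P$ of the modes, call a vector a \emph{$\mathcal P$-product} if it is a product of one vector per block. Let $h_{\mathcal P}(\m M)$ be the maximum of $\psi^T\m M\psi$ over unit $\mathcal P$-products. If $\m M$ acts on a subset of the modes, we restrict $\mathcal P$ to that subset. Let $\mathcal P'$ be the common refinement of $\mathcal P$ and a bipartition $(A,B)$. We claim that
\begin{equation}\label{eq:cut}
h_{\mathcal P}(\m H^{-1})\le3(\Delta+1)\,h_{\mathcal P'}(\m H^{-1}).
\end{equation}

Cover the values of $t(x_A)$ by at most $\Delta+1$ disjoint intervals $[a_j,a_j+1)$, and set
\begin{align*}
\m M_j&=\sum_{x_A:\ t(x_A)\in[a_j,a_j+1)}\m u_{x_A}\m u_{x_A}^T,\\
\m M'_j&=\sum_{x_B}f(a_j+t(x_B))\,\m u_{x_B}\m u_{x_B}^T .
\end{align*}
Then $\m H^{-1}\preceq\sum_j\m M_j\otimes\m M_j'\preceq3\m H^{-1}$. Let $\psi$ be a unit $\mathcal P$-product. Contracting $\psi$ with the product vector $\m u_{x_B}$ leaves a $\mathcal P$-product on $A$. Summing over $x_B$ with the weights in $\m M'_j$ gives
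\begin{align*}
\psi^T(\m M_j\otimes\m M'_j)\psi&\le h_{\mathcal P}(\m M_j)\,\psi^T(\m I\otimes\m M'_j)\psi\\
&\le h_{\mathcal P}(\m M_j)\,h_{\mathcal P}(\m M'_j).
\end{align*}
The second inequality follows in the same way, by contracting with the standard basis vectors on $A$. The tensor product of the two maximizers on the right is a $\mathcal P'$-product, so the right side is at most $3h_{\mathcal P'}(\m H^{-1})$. Summing over $j$ proves \eqref{eq:cut}.

Number the modes from $0$ to $N-1$. Start from the partition with one block, and refine by each binary digit in turn. After $\lceil\log_2N\rceil$ steps all blocks are singletons. This proves the left inequality in \eqref{eq:relax}, and the right one is immediate.

Now let $\phi$ attain the maximum in \eqref{eq:relax}. Round each $t_{n,i}$ up to a multiple of $1/N$, and let $\tilde t(x)\in[t(x),t(x)+1]$ be the rounded sum. Define
\[
\psi=\sum_xf(\tilde t(x))\,(\m u_x^T\phi)\,\m u_x .
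\]
This is a tensor train whose bond index is the rounded partial sum, which takes at most $N(\Delta+1)+1$ values. Put $s=\phi^T\psi$. Then $\|\psi\|\ge s\ge\frac13\phi^T\m H^{-1}\phi$, and
\[
\psi^T\m H\psi=\sum_x\frac{f(\tilde t(x))^2}{f(t(x))}(\m u_x^T\phi)^2\le s .
\]
The Rayleigh quotient of $\psi$ is therefore at most $1/s\le3\kappa\lambda(\m H)$.

The core entries, $\|\m H\|$, $1/\lambda(\m H)$ and $1/\|\psi\|$ are all at most $2^{\poly(\ell)}$ in magnitude. Rounding the cores to polynomially many bits thus at most doubles the Rayleigh quotient. That quotient is computable exactly in polynomial time for a rational tensor train, so the rounded train is an NP certificate.
\end{proof}

\begin{remark}
Splitting the modes along a tree, one block at a time, would pay the factor $3(\Delta+1)$ at each of $N-1$ nodes. Inequality \eqref{eq:cut} splits all current blocks at once and pays it once per level.
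\end{remark}

\section{How much can a third term express?}

In the encodings of integer programs and parity check codes in \cite{SKK}, each constraint costs one unit of rank. We will see that three non-diagonal terms can enforce polynomially many non-commuting constraints, with an exponentially large penalty.

\begin{theorem}\label{th:three}
There is an absolute constant $I_0$ such that, for every fixed $\varepsilon\in(0,1)$, the following problem is PSPACE-complete. Given a three-term model with all $I_n\le I_0$, distinguish $\lambda(\m H)\le3$ from $\lambda(\m H)\ge2^{\ell^{1-\varepsilon}}$.
\end{theorem}

The finitely many inputs with $2^{\ell^{1-\varepsilon}}\le3$ are ignored. Membership is already known, and the next two subsections prove hardness.

\subsection{From machines to product constraints}

\begin{lemma}\label{le:product}
From a machine as in Lemma~\ref{le:machine}, one can construct in polynomial time $m$ sites of bounded dimension and projectors $\bP_k=\bigotimes_{j\in S_k}\bP_{k,j}$ on them with the following properties. Each $\bP_{k,j}$ is a rational orthogonal projector on site $j$, taken from a fixed finite set. We have $1\le|S_k|\le3$, and each site lies in boundedly many $S_k$. If the machine is immortal, some $\xi\ne0$ satisfies $\bP_k\xi=0$ for all $k$. Otherwise $\sum_k\|\bP_k\xi\|^2\ge2^{-O(m)}\|\xi\|^2$ for all $\xi$.
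\end{lemma}

\begin{proof}
Write a configuration as a word of length $m$ and of the form $\mathsf L^*\mathsf H\mathsf R^*$. Each letter carries a tape symbol and one of the types $\mathsf L,\mathsf H,\mathsf R$, and the $\mathsf H$-letter also carries the state. A step in which the head crosses between cells $j$ and $j+1$ rewrites two letters by a rule $\tau:\alpha\beta\to\alpha'\beta'$, where $\beta\ne\beta'$. Add each such $\tau$ to the alphabet of site $j$. Replace the rule by the three moves
\[
\alpha\beta\to\tau\beta\to\tau\beta'\to\alpha'\beta',
\]
allowed only if $j=1$ or site $j-1$ holds an $\mathsf L$-letter. Each move changes one letter.

Call a word \emph{legal} if it has the form $\mathsf L^*\mathsf H\mathsf R^*$, $\mathsf L^*\tau\beta\mathsf R^*$ or $\mathsf L^*\tau\beta'\mathsf R^*$. Equivalently, it does not begin with $\mathsf R$ or end with $\mathsf L$, and every adjacent pair is one of
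\[
\mathsf{LL},\ \mathsf{LH},\ \mathsf L\tau,\ \tau\beta,\ \tau\beta',\ \mathsf{HR},\ \mathsf{RR}.
\]
A word at either end of a move is legal exactly when all letters before site $j$ have type $\mathsf L$ and all letters after site $j+1$ have type $\mathsf R$. So no move joins a legal word to an illegal one. Every legal word has exactly one outgoing move, except for the halting configurations, which have none. Those are the legal words in which a halting $\mathsf H$-letter comes first or follows an $\mathsf L$-letter.

Form the graph on all words with the moves as edges, and mark the illegal words and the halting configurations. A component without marks exists exactly when the machine is immortal.

A word is marked exactly when it contains a forbidden pattern on one site or on two adjacent sites. For each such pattern take the product of the corresponding coordinate projectors. For each move, and each choice of the $\mathsf L$-letter at site $j-1$ when $j>1$, take coordinate projectors on the unchanged sites involved. On the site that changes from $a$ to $a'$, take the projector onto $\m e_a-\m e_{a'}$. Then $\sum_k\|\bP_k\xi\|^2\ge\frac12\mathcal E(\xi)$, and the two sides vanish together. Lemma~\ref{le:graph} finishes the proof.
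\end{proof}

\subsection{From product constraints to three terms}

We attach pairs of bits to the constraints and force every pair into the state $\Phi$. The bits then act as shared random switches, and each constraint is tested alone on one setting of the switches.

\begin{proof}[Proof of Theorem~\ref{th:three}]
\emph{Construction.} Number the pairs $(k,j)$ with $j\in S_k$ as $e=1,\dots,E$, and introduce bits $s_e,t_e$. Site $j$, together with the bits $s_e$ of its pairs, forms one mode. The bits $t_e$ of constraint $k$ form another. All $N$ modes have bounded size, and $m,E=O(N)$. Define the local terms
\begin{align*}
\m C_k&=\prod_{e=(k,\cdot)}t_e-\sum_{e=(k,\cdot)}t_e,\\
\m C'_j&=\sum_{e=(k,j)}[\,s_e\text{ is the only bit set in its mode}\,]\ \bP_{k,j},
\end{align*}
where the bracket denotes a diagonal projector on the bits. Their sum $\m C$ has norm at most $2N$. For a symmetric $2\times2$ matrix $\m S$, put
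\[
\m D_e(\m S)=\m S_{s_e}-\m S_{t_e},\qquad \m D(\m S)=\sum_ee\,\m D_e(\m S).
\]
For a positive integer $g$, to be chosen later, let
\begin{gather*}
\m L_1=\m D(4\m X),\qquad \m L_2=-\m D(4\m X+3\m Z),\\
\m L_3=3N\,\m D(\m Z)+\m C,\\
\m H=2^{g\m L_1}+2^{g\m L_2}+2^{g\m L_3}.
\end{gather*}
The matrix $4\m X+3\m Z$ has eigenvalues $\pm5$, and the local terms of $\m C$ commute with those of $\m D(\m Z)$. Hence every local term of every $\m L_r$ is rational, with integer eigenvalues of size $\poly(N)$ and rational spectral projectors. So $\m H$ is a three-term model of length $\ell\le g\,\poly(N)$.

Let $\m E_r$ project onto the eigenvectors of $\m L_r$ with positive eigenvalue. By integrality,
\begin{equation}\label{eq:penalty}
\m H\succeq2^g(\m E_1+\m E_2+\m E_3).
\end{equation}

\emph{Immortal machines.} Take a unit $\xi$ with all $\bP_k\xi=0$, and let $\psi=\xi\otimes\Phi^{\otimes E}$. Then $\m L_1\psi=\m L_2\psi=0$.

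The matrix $\m L_3$ preserves the values of all bits, and $\psi$ is supported on settings with $s=t$. Fix such a setting. Then $\m L_3$ acts on the sites as $\sum_k\m C^{(k)}$. Here $\m C^{(k)}$ is the scalar value of $\m C_k$ plus those $\bP_{k,j}$ whose bit is the only one set in its mode. At most one projector per site occurs, so all these matrices commute.

If some bit of constraint $k$ is zero, or one of its projectors is absent, then $\m C^{(k)}\preceq0$. Otherwise
\begin{equation}\label{eq:single}
\m C^{(k)}=(1-|S_k|)\m I+\sum_{j\in S_k}\bP_{k,j},
\end{equation}
whose positive eigenspace is the range of $\bP_k$. Thus $\xi$ lies in the non-positive spectral subspace of every $\m C^{(k)}$, and hence of their sum. It follows that $\m E_3\psi=0$ and $\psi^T\m H\psi\le3$.

\emph{Other machines.} Let $\psi$ be any unit vector, and put $\eta=\max_r\|\m E_r\psi\|$. Write $a\lesssim b$ for $a\le2^{\poly(N)}b$, where the polynomial does not depend on $g$ or $\psi$. We show in three steps that $1\lesssim\eta$.

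(i) The matrices $\m M_1=\m L_1$, $\m M_2=\m L_2$ and $\m M_3=3\m D(\m Z)$ sum to zero. Since $\m C$ commutes with the integer diagonal matrix $\m D(\m Z)$ and $\|\m C\|<3N$, the positive spectral subspace of $\m M_3$ lies in that of $\m L_3$. The positive parts $\m M_r^+$ therefore satisfy $\psi^T\m M_r^+\psi\le\|\m M_r\|\eta^2$. Using $|\m M_r|=2\m M_r^+-\m M_r$, we get
\[
\sum_r\psi^T|\m M_r|\psi=2\sum_r\psi^T\m M_r^+\psi\lesssim\eta^2 .
\]
As $\m M_r^2\preceq\|\m M_r\|\,|\m M_r|$, both $\|\m D(\m X)\psi\|$ and $\|\m D(\m Z)\psi\|$ are $\lesssim\eta$.

(ii) Let $\mathcal A(\m Y)=[\m D(\m Z),[\m D(\m Z),\m Y]]$. From $[\m Z,[\m Z,\m X]]=4\m X$ we obtain
\[
\mathcal A^i(\m D(\m X))=\sum_ee\,(4e^2)^i\,\m D_e(\m X).
\]
The left side is a signed sum of $4^i$ products of $2i+1$ factors, each equal to $\m D(\m X)$ or $\m D(\m Z)$. For $0\le i<E$, it therefore maps $\psi$ to a vector of norm $\lesssim\eta$. The nodes $4e^2$ are distinct integers of polynomial size, so their Lagrange polynomials have coefficients of magnitude $\lesssim1$. Interpolation gives $\|\m D_e(\m X)\psi\|\lesssim\eta$ for each $e$. Exchanging $\m X$ and $\m Z$ gives $\|\m D_e(\m Z)\psi\|\lesssim\eta$.

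On the pair $(s_e,t_e)$ we have
\begin{align*}
\m D_e(\m X)^2+\m D_e(\m Z)^2&=4\m I-2\,\m X\otimes\m X-2\,\m Z\otimes\m Z\\
&\succeq4(\m I-\Phi\Phi^T).
\end{align*}
Let $\psi_0=\xi\otimes\Phi^{\otimes E}$ be the result of projecting every pair in $\psi$ onto $\Phi$. Summing over $e$ yields
\begin{equation}\label{eq:rigid}
\|\psi-\psi_0\|\lesssim\eta .
\end{equation}

(iii) By \eqref{eq:rigid}, $\|\m E_3\psi_0\|\lesssim\eta$. Consider the setting $s=t$ in which exactly the pairs of constraint $k$ are set. There $\psi_0$ has component $2^{-E/2}\xi$, and $\m L_3$ acts as \eqref{eq:single}, so $\m E_3$ acts as $\bP_k$. Hence $\|\bP_k\xi\|\lesssim\eta$ for every $k$. Lemma~\ref{le:product} gives $\|\xi\|\lesssim\eta$, and so $1\le\|\xi\|+\|\psi-\psi_0\|\lesssim\eta$.

\emph{The gap.} By \eqref{eq:penalty}, there is a polynomial $p$ with positive integer coefficients such that $\lambda(\m H)\ge2^{g-p(N)}$ when the machine is not immortal, and $\ell\le g\,p(N)$ always. Take $g=(2p(N))^{\lceil1/\varepsilon\rceil}$. Then
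\[
\ell^{1-\varepsilon}\le g^{1-\varepsilon}p(N)\le g/2\le g-p(N),
\]
and the reduction runs in polynomial time.
\end{proof}

\begin{remark}
For three terms and bounded mode sizes, $\lambda(\m H)$ always lies between $2^{-O(\ell)}$ and $2^{O(\ell)}$. An approximation factor of $2^{O(\ell)}$ is therefore trivial, and the exponent $1-\varepsilon$ cannot be raised above $1$.
\end{remark}

\subsection{Failure of low-rank approximation}

The same construction shows, without any complexity assumption, that Theorem~\ref{th:relax} does not extend to three terms.

\begin{proposition}\label{pr:rank}
Fix $\varepsilon\in(0,1)$. For infinitely many $N$ there is a three-term model with $8\times8$ factors, $\ell=\poly(N)$ and $\lambda(\m H)\le3$ that has the following property. Every vector with Rayleigh quotient at most $2^{\ell^{1-\varepsilon}}$ has CPD rank $2^{\Omega(N)}$, and has largest tensor-train rank $2^{\Omega(N)}$ in every ordering of the modes.
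\end{proposition}

\begin{proof}
Take a $3$-regular expander graph on $N$ vertices, with edges $e=1,\dots,E$. Place $s_e$ and $t_e$ at the two ends of edge $e$, and let each vertex be a mode. Define $\m H$ as above with $\m C=0$. The vector $\Phi^{\otimes E}$ has Rayleigh quotient $3$.

If a unit $\psi$ has Rayleigh quotient at most $2^{g/2}$, then $\eta\le2^{-g/4}$ by \eqref{eq:penalty}. Steps (i) and (ii) apply unchanged. For a large enough $g=\poly(N)$ we have $\ell^{1-\varepsilon}\le g/2$, and \eqref{eq:rigid} puts $\psi$ at distance less than $2^{-E/2}$ from $\pm\Phi^{\otimes E}$.

Any bisection of the modes cuts $c=\Omega(N)$ edges. The corresponding unfolding of $\Phi^{\otimes E}$ has $2^c$ singular values equal to $2^{-c/2}\ge2^{-E/2}$. Hence that unfolding of $\psi$ has rank at least $2^c$.
\end{proof}

\section{Conclusions}

For positive tensors of fixed rank, the minimum is hard to find exactly but easy to approximate. With positive definite matrix factors, two terms already make the exact problem PSPACE-complete and fine approximation QMA-hard, although short certificates exist up to a quasi-polynomial factor. With three terms, even a nearly exponential approximation factor is PSPACE-hard. A small number of Kronecker terms therefore cannot by itself support a worst-case guarantee for an efficient eigensolver, unless these complexity classes collapse.

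Several questions remain open. Theorem~\ref{th:relax} shows that a good product vector exists, but we have no polynomial-time method for finding it, and we do not know whether $\kappa$ can be made polynomial. We do not know whether Theorems~\ref{th:qma} and~\ref{th:three} hold with $2\times2$ factors. Finally, the factors in Theorem~\ref{th:three} have exponentially large condition numbers, and it would be useful to know how well three terms can be approximated when every factor is well conditioned.

\begin{thebibliography}{99}

\bibitem{BM} G. Beylkin and M. J. Mohlenkamp, ``Algorithms for numerical analysis in high dimensions,'' \emph{SIAM J. Sci. Comput.}, vol. 26, 2005.

\bibitem{SH} D. Song and A. O. Hero, ``On separability of covariance in multiway data analysis,'' arXiv:2302.02415, 2023.

\bibitem{SKK} N. D. Sidiropoulos, P. A. Karakasis, and A. Konar, ``Minimizing low-rank models of high-order tensors: Hardness, span, tight relaxation, and applications,'' arXiv:2210.11413, 2022.

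\bibitem{Espig} M. Espig, W. Hackbusch, A. Litvinenko, H. G. Matthies, and E. Zander, ``Post-processing of high-dimensional data,'' arXiv:1906.05669, 2019.

\bibitem{GJL} L. Grasedyck, L. Juschka, and C. L\"obbert, ``Finding entries of maximum absolute value in low-rank tensors,'' arXiv:1912.02072, 2019.

\bibitem{Ng} C. T. Ng, M. S. Barketau, T. C. E. Cheng, and M. Y. Kovalyov, ```Product Partition' and related problems of scheduling and systems reliability: Computational complexity and approximation,'' \emph{European J. Oper. Res.}, vol. 207, 2010.

\bibitem{PY} C. H. Papadimitriou and M. Yannakakis, ``On the approximability of trade-offs and optimal access of web sources,'' in \emph{Proc. FOCS}, 2000.

\bibitem{Gra} L. Grasedyck, ``Existence and computation of low Kronecker-rank approximations for large linear systems of tensor product structure,'' \emph{Computing}, vol. 72, 2004.

\bibitem{KKR} J. Kempe, A. Kitaev, and O. Regev, ``The complexity of the local Hamiltonian problem,'' \emph{SIAM J. Comput.}, vol. 35, 2006.

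\bibitem{PM} S. Piddock and A. Montanaro, ``The complexity of antiferromagnetic interactions and 2D lattices,'' \emph{Quantum Inf. Comput.}, vol. 17, 2017; arXiv:1506.04014.

\bibitem{FL} B. Fefferman and C. Y.-Y. Lin, ``A complete characterization of unitary quantum space,'' in \emph{Proc. ITCS}, 2018.

\bibitem{BH} S. Bravyi and M. Hastings, ``On complexity of the quantum Ising model,'' \emph{Comm. Math. Phys.}, vol. 349, 2017.

\bibitem{Card} J. Cardinal, E. D. Demaine, D. Eppstein, R. A. Hearn, and A. Winslow, ``Reconfiguration of satisfying assignments and subset sums: Easy to find, hard to connect,'' \emph{Theoret. Comput. Sci.}, vol. 806, 2020.

\bibitem{HM} A. W. Harrow and A. Montanaro, ``Testing product states, quantum Merlin-Arthur games and tensor optimization,'' \emph{J. ACM}, vol. 60, 2013; arXiv:1001.0017 (lemma number as in the arXiv version).

\bibitem{AGIK} D. Aharonov, D. Gottesman, S. Irani, and J. Kempe, ``The power of quantum systems on a line,'' \emph{Comm. Math. Phys.}, vol. 287, 2009.

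\bibitem{MN} H. Ma and A. Natarajan, ``Two bases suffice for QMA$_1$-completeness,'' preprint, 2025.

\bibitem{AHL} D. Aharonov, A. W. Harrow, Z. Landau, D. Nagaj, M. Szegedy, and U. Vazirani, ``Local tests of global entanglement and a counterexample to the generalized area law,'' in \emph{Proc. FOCS}, 2014.

\bibitem{BCP} A. Borodin, S. Cook, and N. Pippenger, ``Parallel computation for well-endowed rings and space-bounded probabilistic machines,'' \emph{Inform. Control}, vol. 58, 1983.

\end{thebibliography}

\end{document}
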